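# A Short Convergence Proof for the Parallel Quadratic Programming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parallel Quadratic Programming (PQP) is a multiplicative update for minimizing a quadratic over the non-negative cone. This paper gives a short, self-contained proof of the convergence theorem stated for it by Brand et al. [2011]. The hypotheses are theirs: the quadratic is convex and bounded below on the cone, the initial guess is positive, and the diagonal shift in the update makes the diagonal positive and each step a majorization step. We prove that the objective decreases monotonically and that the iterates converge to a minimizer. The minimizer need not be unique, and the level sets need not be bounded. The tools are the inequality $2ab\le a^2+b^2$, completion of squares, and one telescoping sum.

**Keywords:** Quadratic Programming, Multiplicative Updates, Convergence, Model Predictive Control.

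## 1. INTRODUCTION

A linear Model Predictive Control (MPC) scheme solves a quadratic program (QP) at every sample time. The dual of this QP has only sign constraints, and the PQP algorithm of Brand et al. [2011] solves it by rescaling all variables in parallel. Since the dual Hessian is often singular, a convergence proof has to cover semi-definite problems.

The argument of Brand et al. [2011] establishes descent through an auxiliary function and then examines fixed points whose coordinates are all positive. It does not show that the iterates converge or stay bounded. Nor does it exclude that they approach a non-optimal fixed point on the boundary of the cone. Such fixed points exist, and the level sets can be unbounded (Section 4).

Several related analyses are available. Eggermont [1990] treats multiplicative updates with non-negative data. Sha et al. [2007] and Xiao and Chen [2014] study other updates for positive definite problems, and Brand and Chen [2011] study PQP in the strictly convex case. Di Cairano et al. [2013] give a further analysis of PQP, with acceleration and stopping rules. For other interior methods, convergence has been obtained from bounded level sets (Bomze et al. [2019]), or from bounded iterates and the theory of subanalytic functions (Chen and So [2026]).

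In this paper, we prove the full theorem from two short lemmas. The first reduces the descent analysis to a single Taylor expansion. The second bounds the decrease still to come. Together they show that the path of the iterates has finite length, which settles boundedness and convergence at once and makes the boundary easy to handle. No auxiliary function, analysis of cluster points, polyhedral error bound or external convergence theorem is needed. We know of no simpler complete proof, although we have not been able to compare ours line by line with that of Di Cairano et al. [2013].

The ingredients have earlier sources. The estimate (6) below is that of Lee and Seung [2001], also used by Brand et al. [2011]. The closest work in method is Tseng et al. [2011], on first-order interior methods for QPs. The idea of separating small variables from small partial derivatives, and comparing with a stationary value on a face, comes from there and from Luo and Tseng [1992]. Lemma 3.2 is an elementary form, valid for unbounded sequences, of the scaled gradient inequality of Chen and So [2026]; its exponent also appears in Ouyang [2025]. The telescoping is Łojasiewicz's length argument, in the discrete form of Absil et al. [2005], and the final sign argument is standard for multiplicative updates. What we add is a direct proof of the gradient inequality and a telescoping sum that needs no prior bound on the iterates.

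Section 2 fixes the algorithm and the assumptions, Section 3 contains the proof, and Section 4 works out two examples.

## 2. PQP ALGORITHM

### 2.1 Dual Problem

Let $Q$ be a symmetric $n\times n$ matrix and $h\in\mathbb R^n$. The problem is

$$\min_{y\ge0}\ F(y)=\tfrac12y^TQy+h^Ty. \tag{1}$$

In MPC it arises as the dual of minimizing $\frac12U^T\mathcal QU+\mathcal H^TU$ subject to $VU\le W$, where $\mathcal Q\succ0$. In that case $Q=V\mathcal Q^{-1}V^T$ and $h=W+V\mathcal Q^{-1}\mathcal H$.

### 2.2 PQP Update Law

Fix a vector $r\ge0$. With maxima taken entrywise, put $Q^\pm=\max(\pm Q,0)+\operatorname{diag}(r)$ and $h^\pm=\max(\pm h,0)$, and write

$$p(y)=Q^+y+h^+,\qquad q(y)=Q^-y+h^-,\qquad g(y)=p(y)-q(y)=\nabla F(y).$$

The update $y\mapsto y'$ is

$$y_i'=y_i\,\frac{q_i(y)}{p_i(y)}, \tag{2}$$

where a zero coordinate stays zero. The iterates are $y^{k+1}=(y^k)'$. Setting $d_i=y_i/p_i$ when $y_i>0$, and $d_i=0$ otherwise, we can write (2) as

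$$y_i'-y_i=-d_ig_i,\qquad y_i=p_id_i. \tag{3}$$

### 2.3 Assumptions

**Assumption 1:** $Q\succeq0$, and $F$ is bounded below on the non-negative cone.

The lower bound is necessary for a minimum to exist. In MPC it follows from primal feasibility, which Brand et al. [2011] assume. Indeed, if $VU\le W$ and $y\ge0$, then $F(y)\ge\frac12s^T\mathcal Q^{-1}s+s^T(U+\mathcal Q^{-1}\mathcal H)$ with $s=V^Ty$, and the right side is bounded below in $s$.

**Assumption 2:** $Q_{ii}+r_i>0$ for every $i$.

Since $p_i\ge(Q_{ii}+r_i)y_i$ on the cone, the update is well defined and

$$0\le d_i\le 1/(Q_{ii}+r_i). \tag{4}$$

**Assumption 3:** For all $y\ge0$ and $u\in\mathbb R^n$, the vector with entries $v_i=y_iu_i$ satisfies

$$v^TQv\le\sum_i y_i\,p_i(y)\,u_i^2. \tag{5}$$

For $y>0$ this says $Q\preceq\operatorname{diag}(p_i/y_i)$, and the case $y\ge0$ follows by continuity. It is exactly the majorization property for which $r$ is chosen in Lemma 3.1 of Brand et al. [2011], so every choice allowed there is covered.

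In particular, (5) holds for their explicit choice $r\ge\max(-Q,0)\mathbf 1$. Then $Q^-$ is diagonally dominant with non-negative diagonal, so $Q^-\succeq0$, and $2u_iu_j\le u_i^2+u_j^2$ gives

$$v^TQv\le v^TQ^+v=\sum_{i,j}Q^+_{ij}y_iy_ju_iu_j\le\sum_{i,j}Q^+_{ij}y_iy_ju_i^2\le\sum_iy_ip_iu_i^2. \tag{6}$$

## 3. PROOF OF CONVERGENCE

Assumptions 1–3 are in force, and $\|\cdot\|$ is the Euclidean norm. The proof has three steps:

(1) The decrease of $F$ in one update controls the step and the quantities $y_ig_i^2$.

(2) The quantities $y_ig_i^2$ control the decrease still to come.

(3) Hence the path has finite length, and its endpoint is optimal.

**Lemma 3.1.** There is a constant $C$ such that, for every $y\ge0$, the decrease $\Delta=F(y)-F(y')$ satisfies

$$\|y'-y\|^2\le C\Delta,\qquad \max_i\,y_ig_i(y)^2\le C(1+\|y\|)\Delta .$$

**Proof.** Let $v=y'-y$ and $\sigma=-g^Tv=\sum_id_ig_i^2$. Apply (5) with $u_i=-g_i/p_i$ where $y_i>0$, and $u_i=0$ elsewhere. It gives $v^TQv\le\sigma$, so

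$$\Delta=\sigma-\tfrac12v^TQv\ge\tfrac12\sum_id_ig_i^2 .$$

By (3), $v_i^2=d_i\cdot d_ig_i^2$ and $y_ig_i^2=p_i\cdot d_ig_i^2$. Both claims follow, because $d_i$ is bounded by (4) and $p_i$ is affine in $y$. ■

**Lemma 3.2.** Let $y^k\ge0$ be any sequence with $F(y^k)\to F_\infty\in\mathbb R$, and let $e_k=|F(y^k)-F_\infty|$. There is a constant $C'$ such that, for all large $k$,

$$e_k^{3/2}\le C'\max_i\,y_i^k\,g_i(y^k)^2 .$$

**Proof.** Write the maximum as $t_k^3$. If the claim fails, there is a subsequence along which $e_k>0$ and $t_k^2/e_k\to0$, and hence $t_k\to0$. Refine it so that the set $S=\{i:|g_i(y^k)|\le t_k\}$ does not depend on $k$.

For $i\notin S$, dividing $y_i^kg_i(y^k)^2\le t_k^3$ once and then twice by $|g_i(y^k)|>t_k$ gives

$$y_i^k\,|g_i(y^k)|\le t_k^2,\qquad y_i^k\le t_k .$$

Let $x^k$ be $y^k$ with these coordinates set to zero, and let $f$ be the restriction of $F$ to the coordinate subspace $\mathbb R^S$. Expanding $F$ and $g$ about $y^k$ yields

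$$f(x^k)=F(y^k)+O(t_k^2),\qquad \nabla f(x^k)=O(t_k).$$

In an orthonormal eigenbasis of its Hessian, $f=\sum_j(\frac12\lambda_j\xi_j^2+c_j\xi_j)$. Since $\nabla f(x^k)\to0$, we have $c_j=0$ whenever $\lambda_j=0$. Completing the squares therefore gives

$$f=m+\sum_{\lambda_j\ne0}\frac{(\partial_jf)^2}{2\lambda_j}$$

for a constant $m$. Thus $F(y^k)=m+O(t_k^2)$. Letting $k\to\infty$ shows that $m=F_\infty$, so $e_k=O(t_k^2)$, a contradiction. ■

**Theorem 1.** Under Assumptions 1–3, and from any $y^0>0$, the PQP iterates converge to a minimizer $y^*$ of $F$ on the non-negative cone. The values $F(y^k)$ decrease to the minimum, strictly until a minimizer is reached.

**Proof.** By Lemma 3.1, $F(y^k)$ is non-increasing, so it has a finite limit $F_\infty$. Put

$$e_k=F(y^k)-F_\infty,\qquad L_k=1+\|y^0\|+\sum_{j<k}\|y^{j+1}-y^j\|\ \ge\ 1+\|y^k\|.$$

The two lemmas give a constant $M$ such that, for large $k$,

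$$(L_{k+1}-L_k)^2\le M(e_k-e_{k+1}),\qquad e_k^{3/2}\le ML_k(e_k-e_{k+1}). \tag{7}$$

Multiply these inequalities and take square roots. If $e_k>0$, we obtain

$$\sqrt{L_{k+1}}-\sqrt{L_k}\le\frac{L_{k+1}-L_k}{\sqrt{L_k}}\le M\,\frac{e_k-e_{k+1}}{e_k^{3/4}}\le4M\big(e_k^{1/4}-e_{k+1}^{1/4}\big),$$

where the last step is the concavity of $s\mapsto s^{1/4}$. If $e_k=0$, both ends of this chain vanish by (7). The right side telescopes, so $L_k$ is bounded. The path has finite length, and $y^k$ converges to some $y^*\ge0$.

By (3), $y_ig_i=-p_i(y_i'-y_i)$. Passing to the limit gives $y_i^*g_i(y^*)=0$ for every $i$.

Suppose that $g_i(y^*)<0$ for some $i$, so that $q_i(y^*)>0$. Zero coordinates stay zero, so each $y^k$ is positive wherever $y^*$ is. As $q_i$ has non-negative coefficients, $q_i(y^k)>0$ for all $k$, and then $y_i^k>0$ for all $k$ by (2). For large $k$ we have $g_i(y^k)<0$, so $y_i^k$ increases. Hence $y_i^*>0$, which contradicts $y_i^*g_i(y^*)=0$.

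Thus $g(y^*)\ge0$ and $g(y^*)^Ty^*=0$. By convexity, every $x\ge0$ satisfies

$$F(x)\ge F(y^*)+g(y^*)^Tx\ge F(y^*).$$

Finally, if $F(y^{k+1})=F(y^k)$, then $y^k$ is a fixed point by Lemma 3.1, and so $y^k=y^*$. ■

The following two remarks are by-products and are not needed for the theorem.

*Remark (rate):* Since $L_k$ is bounded, (7) gives $e_k^{3/2}\le M'(e_k-e_{k+1})$ for some $M'$ and all large $k$. As long as $e_{k+1}>0$, convexity of $s\mapsto s^{-1/2}$ then yields $e_{k+1}^{-1/2}-e_k^{-1/2}\ge1/(2M')$. Hence $F(y^k)-F(y^*)=O(k^{-2})$, with a constant that depends on the data and on $y^0$.

*Remark (smaller shifts):* Assumption 3 can be replaced by the condition that every $r_i>0$. In the notation of Lemma 3.1, let $w_i=|v_i|$ and $P=\max(Q,0)$. Using $Q\succeq0$, then $0\le v_iv_j+w_iw_j\le2w_iw_j$, and then the estimate in (6), we get

$$v^TQv\le v^TQv+w^TQw\le2w^TPw\le2\sigma-2\sum_ir_iv_i^2 .$$

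So $\Delta\ge\sum_ir_iv_i^2$, and $\sigma=\Delta+\frac12v^TQv$ is at most a constant times $\Delta$. This bound was the only use of Assumption 3.

## 4. CASE STUDY

### 4.1 Example I: A Non-optimal Fixed Point

Take $F(y)=\frac12(y_1+y_2-1)^2+\frac12y_2^2-\frac12$ and $r=0$. Here $Q$ is positive definite with positive entries, so Assumptions 1–3 hold. The update is

$$y_1'=\frac{y_1}{y_1+y_2},\qquad y_2'=\frac{y_2}{y_1+2y_2}.$$

The unique minimizer is $(1,0)$, but $(0,\frac12)$ is also a fixed point. Descent and the absence of non-optimal positive fixed points therefore do not by themselves identify the limit.

The ratio $s=y_1/y_2$ satisfies $s'=s+s/(s+1)\le s+1$, and $y_2'=1/(s+2)$. From $y^0=(1,1)$ it follows that $y_2^k\ge1/(k+2)$, and so

$$F(y^k)-F(y^*)\ge\frac1{2(k+2)^2}.$$

The order $k^{-2}$ thus cannot be improved in general.

### 4.2 Example II: Unbounded Level Sets

Minimize $\frac12U^2$ over scalars $U$ subject to $U\le0$ and $-U\le0$. This feasible problem has the dual objective $F(y)=\frac12(y_1-y_2)^2$, whose minimizers form a ray. Arguments that require a compact level set do not apply, while Theorem 1 applies with $r=(1,1)$. With $r=0$ the update swaps $y_1$ and $y_2$ forever, so some condition on $r$ beyond Assumption 2 is necessary.

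## 5. CONCLUSIONS AND FUTURE WORK

Under the hypotheses of Brand et al. [2011], the PQP iterates follow a path of finite length to a minimizer. The proof consists of a descent estimate, a gradient inequality obtained by completing squares, and a telescoping sum. The constant in Lemma 3.2 is found by contradiction and is not explicit. An explicit bound in terms of the data and the initial guess would give iteration counts for real-time MPC.
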